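# A short proof of convergence for inverse optimization in countably infinite linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghate approximated the inverse problem of a countably infinite linear program by finite-dimensional truncations. Assuming that the truncations are feasible and that their feasible solutions lie in a common compact box, he proved that their optimal values converge to that of the infinite problem, and that accumulation points of their optimal solutions solve it. We give a short, self-contained proof under the same hypotheses. It needs no continuity of the infinite objective and no prior proof that the infinite problem is feasible or solvable. The argument also covers the weighted supremum metric, which we illustrate on discounted non-stationary Markov decision processes with finite state and action sets and bounded costs.

**Keywords:** infinite-dimensional optimization; inverse optimization; finite-dimensional approximation

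## 1 Introduction

A countably infinite linear program (CILP) has its variables and its constraints indexed by the natural numbers. The associated inverse problem asks for the smallest change in costs that makes a prescribed feasible solution optimal. Ahuja and Orlin [1] treated the finite-dimensional version by duality. Ghate [3] carried their approach to CILPs with finitely many non-zero coefficients in each row and column. His main result [3, Theorem 4.6] establishes solution and value convergence for finite truncations of the inverse problem, under a feasibility and compactness condition called C7.

The proof outlined in [3, Section 4] starts from the nesting and solvability of the truncations, and then takes four further steps:

1. The infinite feasible region is shown to be non-empty and compact (Lemma 4.3 there).
2. The infinite objective is shown to be continuous on the box in C7 (Lemma 4.4).
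3. An optimal solution of the infinite problem is deduced (Corollary 4.5).
4. That solution is used in an argument by contradiction adapted from Berge's maximum principle.

Our comparison is with this outline. We have not seen the online supplement that holds its details, and we know of no other proof written for this theorem.

We remove all four steps. Let $\rho$ be the limit of the truncated optimal values. The objective is a series of non-negative terms, so it is at most $\rho$ exactly when all its partial sums are. Each such inequality involves finitely many variables, and can therefore be treated as one more constraint. A single passage to the limit in these constraints gives feasibility, existence of an optimum, optimality of accumulation points, and value convergence together.

The underlying monotonicity principle is classical, and we do not claim it as ours. In abstract form it is the convergence of minima of an increasing sequence of lower semicontinuous functions on a compact space; see Dal Maso [2, Chapters 5 and 7]. Grinold [4] obtained monotone value convergence, and optimality of limits of initial decisions, for a class of infinite-horizon linear programs. Kuntz et al. [6, Corollary 3.6], working with a different class of CILPs, end with the same kind of two-sided bound as we do. They first use a tail estimate to pass to the limit in the objective. Ishwar [5] argues similarly in finite dimensions with a continuous objective. Our contribution is the observation that the theorem in [3] needs neither a tail estimate nor any theory of variational convergence. The only outside facts in its proof below are that a continuous function attains its minimum on a non-empty bounded polyhedron, and that compact metrizable spaces are sequentially compact.

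## 2 Review of the primal and dual CILPs

We use the setting of [3]. All sets of sequences carry the product topology. This topology is metrizable, and convergence in it is coordinatewise.

Fix a linear space $Z\subseteq\Re^{\mathbb N}$ of cost vectors, a sequence $b\in\Re^{\mathbb N}$, and a matrix $(a_{ij})_{i,j\in\mathbb N}$ whose rows and columns have finite support. The space $X$ consists of the sequences $x$ such that

**C1.** $\sum_j d_jx_j$ converges for all $d\in Z$.

The space $Y$ consists of the sequences $y$ such that

**C2.** $\sum_i b_iy_i$ converges, and

**C3.** $\sum_i\sum_j|a_{ij}x_jy_i|<\infty$ for all $x\in X$.

Each $d\in Z$ defines a primal-dual pair

$$(P_d)\qquad \inf\Big\{\sum_j d_jx_j \;:\; x\in X,\ x\ge 0,\ \sum_j a_{ij}x_j=b_i\ \ \forall i\Big\},$$

$$(D_d)\qquad \sup\Big\{\sum_i b_iy_i \;:\; y\in Y,\ \sum_i a_{ij}y_i\le d_j\ \ \forall j\Big\}.$$

For primal feasible $x$ and any $y\in Y$, condition C3 permits an interchange of sums, which gives

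$$\sum_j d_jx_j-\sum_i b_iy_i=\sum_j x_j\Big(d_j-\sum_i a_{ij}y_i\Big). \tag{1}$$

## 3 Formulation of the inverse problem

The data are a primal feasible solution $x^*$, costs $c^*\in Z$, bounds $l,u\in Z$, and weights $w_j\ge0$ with

$$\sum_j w_j|z_j|<\infty\quad\text{for all } z\in Z. \tag{2}$$

The inverse problem, in the form [3, (19)–(24)] to which the convergence theorem refers, is

$$(\mathrm{INV})\qquad R\triangleq\inf\ \sum_{j=1}^{\infty} w_j|c_j^*-d_j|$$

over the pairs $(y,d)\in Y\times Z$ that satisfy, for every $j\in\mathbb N$,

$$\sum_i a_{ij}y_i\le d_j,\ \text{ with equality if } x_j^*>0;\qquad l_j\le d_j\le u_j. \tag{3}$$

We omit the dependence on $x^*$ from the notation, and an infimum over the empty set is $+\infty$.

Identity (1) explains these constraints. Under (3), its right side is non-negative for every primal feasible $x$ and zero for $x^*$. Hence $x^*$ is optimal to $(P_d)$. Conversely, suppose that $l\le d\le u$, that $x^*$ is optimal to $(P_d)$, and that $(D_d)$ attains the same value at $y$. At $x=x^*$, the right side of (1) is then a vanishing sum of non-negative terms, so (3) holds. Assumption 3.2 of [3] serves to guarantee such a $y$. The proof below uses neither this assumption nor duality.

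## 4 A short proof of convergence

Fix increasing sequences of positive integers $M_n,N_n\to\infty$ such that $a_{ij}=0$ whenever $j\le M_n$ and $i>N_n$. They exist because the columns have finite support. The $n$th truncation is

$$(\mathrm{INV}^n)\qquad R_n\triangleq\inf\Big\{\sum_{j=1}^{M_n}w_j|c_j^*-d_j| \;:\; (3)\text{ holds for } j=1,\dots,M_n\Big\},$$

in the variables $y_1,\dots,y_{N_n}$ and $d_1,\dots,d_{M_n}$. As in [3], its solutions are regarded as points of $Y\times Z$ by appending values for the other variables. The hypothesis of [3] is the following.

**C7.** Every $(\mathrm{INV}^n)$ is feasible. Moreover, there are $\gamma\in Y$ and $\delta\in Z$ such that the feasible solutions of all these problems, with suitable values appended, lie in the compact set

$$\mathcal E\triangleq\{(y,d)\in Y\times Z:\ |y_i|\le\gamma_i\ \ \forall i,\quad |d_j|\le\delta_j\ \ \forall j\}.$$

Compactness of $\mathcal E$ is part of this condition, as it is in [3]. It is automatic, by Tychonoff's theorem, when $Y\times Z$ contains every pair obeying these bounds.

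**Theorem 4.1. Solution and value convergence** (Ghate [3, Theorem 4.6]). *Assume C7. Each $(\mathrm{INV}^n)$ has an optimal solution in $\mathcal E$. For any choice $(y(n),d(n))\in\mathcal E$ of such solutions:*

1. *the sequence $(y(n),d(n))$ has a convergent subsequence;*
2. *the limit of every convergent subsequence lies in $\mathcal E$ and is optimal to $(\mathrm{INV})$;*
3. *the values $R_n$ are non-decreasing and converge to $R$, which is finite.*

*Proof.* By C7, problem $(\mathrm{INV}^n)$ minimizes a continuous function over a non-empty bounded polyhedron. It thus has an optimal solution, which extends to a point of $\mathcal E$. Claim 1 holds because $\mathcal E$ is compact and metrizable.

Deleting constraints and non-negative objective terms cannot increase an infimum. Hence $R_1\le R_2\le\dots\le R$, and $\rho\triangleq\lim_n R_n\in[0,\infty]$ satisfies $\rho\le R$. For each $m\in\mathbb N$, consider the condition

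$$(3)\text{ holds for } j=m,\qquad\text{and}\qquad \sum_{j=1}^{m}w_j|c_j^*-d_j|\le\rho. \tag{$S_m$}$$

The point $(y(n),d(n))$ satisfies $(S_m)$ as soon as $M_n\ge m$, since it is feasible to $(\mathrm{INV}^n)$ and the displayed sum is then at most $R_n\le\rho$. Also, $(S_m)$ is preserved under coordinatewise limits, since it consists of equalities and weak inequalities between continuous functions of finitely many coordinates.

Let $(\bar y,\bar d)$ be the limit of any convergent subsequence. It lies in the compact set $\mathcal E\subseteq Y\times Z$, and it satisfies $(S_m)$ for every $m$. So it is feasible to $(\mathrm{INV})$, and every partial sum of its objective is at most $\rho$. Therefore

$$R\ \le\ \sum_{j=1}^{\infty}w_j|c_j^*-\bar d_j|\ \le\ \rho\ \le\ R. \tag{4}$$

Equality holds throughout, and the series is finite by (2). This proves claims 2 and 3. ∎

The summability condition (2) entered only to show that the common value in (4) is finite. The argument also tolerates the changes listed next. The first is needed for the application in [3], whose formulation has explicit bounds on $y$.

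**Proposition 4.2.** *Make any of the following changes to $(\mathrm{INV})$ and its truncations.*

- *(a) Add constraints $|y_i|\le\eta_i$ for given $\eta_i\geq 0$, for all $i$ in $(\mathrm{INV})$ and for $i\le N_n$ in $(\mathrm{INV}^n)$.*
- *(b) Use the objective $\sup_j w_j|c_j^*-d_j|$ in $(\mathrm{INV})$ and $\max_{j\le M_n}w_j|c_j^*-d_j|$ in $(\mathrm{INV}^n)$.*
- *(c) Allow arbitrary non-negative weights, without requiring (2).*

*If the modified truncations satisfy C7, then the conclusions of Theorem 4.1 hold for the modified problems, except that $R$ may be $+\infty$ under (c).*

*Proof.* For (a), include $|y_m|\le\eta_m$ in $(S_m)$. The point $(y(n),d(n))$ satisfies this enlarged condition once $M_n\ge m$ and $N_n\ge m$. For (b), replace finite sums of objective terms by maxima, and the series in (4) by a supremum. This supremum is at most the series, so it is finite under (2). For (c), omit the appeal to (2). The rest of the proof is unchanged. ∎

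## 5 Application to inverse non-stationary Markov decision processes

Consider a Markov decision process with finite state set $\mathcal S$, finite action set $\mathcal A$, and discount factor $0<\lambda<1$. In period $t\in\mathbb N$, its transition probabilities are $p_t(s'|s,a)$ and its costs satisfy $|c_t^*(s,a)|\le\bar c<\infty$. We are given a deterministic Markovian policy, which takes action $\pi_t(s)$ in state $s$ in period $t$.

The inverse problem in [3, Section 5] has $Y=Z=l_\infty$. Its constraints are, for all $(t,s,a)$,

$$y_t(s)-\lambda\sum_{s'\in\mathcal S}p_t(s'|s,a)\,y_{t+1}(s')\le d_t(s,a),\ \text{ with equality if } a=\pi_t(s), \tag{5}$$

$$|d_t(s,a)|\le\bar c, \tag{6}$$

$$|y_t(s)|\le\frac{\bar c}{1-\lambda}. \tag{7}$$

The $n$-horizon truncation keeps (5), (6) and the objective terms for $t\le n$, and keeps (7) for $t\le n+1$.

**Corollary 5.1.** *The conclusions of Theorem 4.1 hold for this problem and its $n$-horizon truncations, with $\mathcal E$ the box defined by (6) and (7), for either of the objectives*

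$$\sum_{t,s,a}w_t(s,a)\,|c_t^*(s,a)-d_t(s,a)|,\qquad 0\le w\in l_1, \tag{8}$$

$$\sup_{t,s,a}\ w_t(s,a)\,|c_t^*(s,a)-d_t(s,a)|,\qquad 0\le w\in l_\infty. \tag{9}$$

*Proof.* List the variables period by period, so that $M_n=n|\mathcal S||\mathcal A|$ and $N_n=(n+1)|\mathcal S|$. Then (5) and (6) have the form (3), and (7) is a change of type (a). The box $\mathcal E$ lies in $l_\infty\times l_\infty$ and is compact by Tychonoff's theorem. The zero vector is feasible to every truncation, and appending zeros to any feasible solution of a truncation gives a point of $\mathcal E$. Thus C7 holds and Proposition 4.2 applies. Finally, $R$ is finite because (8) is at most $2\bar c\|w\|_1$ on $\mathcal E$, and (9) is at most $2\bar c\|w\|_\infty$ there. ∎

Objective (8) recovers the application in [3]. Objective (9) shows that continuity is not hidden in our argument, because this objective can be discontinuous even on the feasible region. Take $w\equiv1$, $c^*=0$, $\bar c>0$ and $|\mathcal A|\ge2$. Let $d^k$ equal $\bar c$ at one triple $(k,s,a)$ with $a\ne\pi_k(s)$, and zero elsewhere. The feasible points $(0,d^k)$ all have objective value $\bar c$, yet they converge to $(0,0)$, whose objective value is zero.
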